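# A Sharp Threshold for Repeated Ego-net Friend Suggestion in Random Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ego-network friendship score of two people counts the common friends whose ego-net places them in one cluster. Accepted suggestions change the ego-nets and so produce further suggestions. We ask where this feedback ends when the clusters are connected components and every pair of score at least $r$ becomes an edge.

We answer the question for undirected stochastic block models with a fixed number of linear-size blocks and all edge probabilities of order $n^{-1/2}$. Every fixed $r\ge3$ has the same sharp threshold: the point at which the ego-nets of some block acquire a giant component. Below it, with high probability, the process adds a vanishing fraction of new edges and stops. Above it, two rounds make the whole graph complete. For $G(n,p)$ the threshold is $np^2=1$.

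## 1. INTRODUCTION

A friend suggestion system rewrites its own input. Each accepted suggestion is a new edge, and the next suggestions are computed from the enlarged graph. A rule that looks conservative when applied once may therefore end up connecting everybody.

Epasto et al. [8] introduced a rule designed to respect communities. A common friend $u$ of $v$ and $w$ contributes to their score only if $v$ and $w$ share a cluster of the ego-net of $u$. Their theoretical analysis uses connected components as clusters and covers one round. In this paper we ask when repeated use of the rule stops by itself, and when it runs away.

Our first contribution is a sharp answer for block models with edge probabilities of order $n^{-1/2}$ (Definition 2). Let $\rho$ be the largest branching number of an ego-net, and fix a score cutoff $r\ge3$. With high probability the following hold.

- If $\lim\rho<1$, at most $n\ln n$ edges are ever added to the initial $\Theta(n^{3/2})$ (Theorem 1). This remains true for any clustering algorithm with connected clusters, whichever suggestions the users accept.
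- If $\lim\rho>1$, the clusters are connected components and all suggestions are accepted, then the graph is complete after two rounds (Theorem 3). One block with supercritical ego-nets is enough.

Our second contribution concerns the effect of the cutoff in $G(n,p)$.

| Rule, for fixed $r$ | Threshold for becoming complete |
|---|---|
| at least $r$ common friends | at most $n^{-1/2-1/(5r)}$ |
| ego-net score, $r=1,2$ | $(1+o(1))(3n\ln n)^{-1/2}$, using [3, 10] |
| ego-net score, $r\ge3$ | $(1+o(1))\,n^{-1/2}$ |

Raising the cutoff beyond 3 thus changes only a lower-order term. For fixed $r\ge100$ we show that the critical value of $np^2$ is $1+n^{-\Theta(1/r)}$ (Theorem 4).

Our third contribution is a safeguard. If $r\ge3$ and the clusters have diameter $o(\log n)$, then with high probability at most $n^{1+o(1)}$ edges are added in each of these block models, whatever the value of $\rho$ (Theorem 2).

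Section 2 discusses earlier work and Section 3 defines the process. Sections 4 and 5 treat the two sides of the threshold. Section 6 studies the cutoff, and Section 7 concludes.

## 2. RELATED WORKS

The score comes from [8], which also raises the concern that it could confine users to their own circles. Aiello and Barbieri [1] studied empirically how link recommendations shape ego-nets.

The closest mathematical work is on graph bootstrap percolation, where an edge is added whenever it completes a copy of a fixed graph. Balogh, Bollobás and Morris [4] found the order of the threshold for $K_4$. Angel and Kolesnik [3] and Kolesnik [10] proved that it is asymptotic to $(3n\ln n)^{-1/2}$. Bartha et al. [5] obtained sharp thresholds for larger cliques, and Korándi, Peled and Sudakov [11] did so for a triadic process driven by random triples.

Cutoffs 1 and 2 turn out to give exactly the $K_4$ closure. For $r\ge3$ these results do not apply, and Theorem 2 shows that patterns of bounded size cannot account for the threshold. The threshold also differs from that of clique percolation, where triangles sharing edges form a giant cluster already at $np^2=1/2$ [7].

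Our merging algorithm adapts the clique process of [4], with the same edge count $2v-3$, which is familiar from Laman's work on rigidity [12]. Stopping at the first structure that is too large is an idea of Aizenman and Lebowitz [2]. The new point is that a score of 3 forces a strict increase in the edge surplus at every merge. This bounds the depth of the merging, although the structures involved have unbounded size.

## 3. PRELIMINARIES

Graphs are simple and undirected. As in [8], $Z_u$ is the graph induced on the neighborhood $N(u)$. We write w.h.p. for "with probability $1-o(1)$ as $n\to\infty$".

**Definition 1 (Suggestion process).** *Let $2\le L\le\infty$. The score $W^L(v,w)$ of two non-adjacent nodes is the number of common neighbors $u$ such that $Z_u$ contains a $v$–$w$ path with at most $L$ edges. A round of the $(r,L)$-process adds every non-edge of score at least $r$. A graph is closed if it has no such non-edge.*

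Unless we say otherwise, $L=\infty$. Then $W=W^\infty$ is the score of [8] with connected components as clusters.

Adding edges never lowers a score. By induction on the rounds, this gives the following fact.

**Fact 1.** *The graph obtained after any given number of rounds is monotone in the initial graph $G$. The process ends in the smallest closed graph containing $G$.*

Consider any clustering algorithm whose clusters are connected and have diameter at most $L$. Its score, with each common friend counted at most once, is at most $W^L$. So accepting any of its suggestions, in any order, never leaves a closed supergraph of $G$. All our upper bounds on the number of added edges therefore apply to it.

**Definition 2 (Block model).** *There are $n$ nodes and a fixed number of types, with $\pi_i n$ nodes of type $i$. Nodes of types $i$ and $j$ are joined independently with probability $\kappa_{ij}/\sqrt n$, where $\kappa_{ij}=\kappa_{ji}$. All $\pi_i$ and $\kappa_{ij}$ converge to finite positive limits. For each type $a$ put*
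$$M_a(i,j)=\kappa_{ij}\,\kappa_{aj}\,\pi_j .$$
*The branching number $\rho$ is the largest spectral radius of the matrices $M_a$.*

In the ego-net of a node of type $a$, a node of type $i$ has about $M_a(i,j)$ neighbors of type $j$ on average. For $G(n,p)$ we have $\rho=np^2$. Implicit constants may depend on the model.

**Fact 2.** *In a block model, w.h.p. every degree is within $n^{0.3}$ of its mean, any two nodes have at most $\ln n$ common neighbors, any three have at most 6, and every set of at least $n^{0.6}$ nodes spans an edge.*

*Proof.* By the Chernoff and union bounds, the four failure probabilities are at most $ne^{-\Omega(n^{0.1})}$, $n^2(O(1)/\ln n)^{\ln n}$, $O(n^{3-7/2})$ and $n^ke^{-\Omega(k^2/\sqrt n)}$, where $k=\lceil n^{0.6}\rceil$. □

## 4. BELOW THE THRESHOLD

We construct a closed supergraph of $G$ and show that it has few extra edges. Sections 4.1 and 4.2 are deterministic. Raising $r$ only shrinks the final graph, so in these two sections we assume $3\le r\le9$.

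### 4.1 Fans and excess

A *fan of length $k\ge0$* consists of a path $y_0\dots y_k$ and a further node, the *hub*, joined to every $y_i$. Its *ends* are $y_0$ and $y_k$. A single edge is a fan of length 0. A node contributes to $W(v,w)$ exactly when it is the hub of a fan with ends $v,w$.

The *excess* of a graph $H$ is
$$\xi(H)=|E(H)|-2|V(H)|+3.$$
Fans have excess 0, and $\xi(A\cup B)=\xi(A)+\xi(B)-\xi(A\cap B)$. In particular, if $A$ and $B$ are edge-disjoint and share $s$ nodes, then
$$\xi(A\cup B)=\xi(A)+\xi(B)+2s-3. \tag{1}$$

**Fact 3.** *Let $\Phi$ be a fan of length at least 2 that shares at least two nodes with a graph $A$. Then $\xi(A\cup\Phi)\ge\xi(A)$. The inequality is strict if $A$ contains both ends of $\Phi$ and $\Phi\not\subseteq A$.*

*Proof.* Put $B=A\cap\Phi$, so that $\xi(A\cup\Phi)=\xi(A)-\xi(B)$. Suppose that $B$ has $m$ path nodes, which form $c\ge1$ subpaths in $B$.

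If $B$ contains the hub, it has at most $2m-c$ edges, so $\xi(B)\le1-c\le0$. Equality requires $B$ to be a fan on a single subpath. If that subpath contains both ends, then $B=\Phi$.

If $B$ misses the hub, then $m\ge2$ and $\xi(B)=3-m-c\le0$. Equality requires $B$ to be a single path edge, which cannot contain both ends. □

### 4.2 A merging algorithm

The algorithm maintains a partition of the edges of $G$ into subgraphs, called *pieces*. Let $K$ be the graph obtained by making the node set of every piece a clique.

**Algorithm 1.** Start with one piece for each edge. Repeatedly apply the first of the following rules that is available.

1. If two pieces share at least two nodes, merge them.
2. Otherwise each edge of $K$ lies in the clique of a unique piece, its *owner*. Suppose that a non-edge $vw$ of $K$ has $W^L(v,w)\ge r$ in $K$. Choose $r$ distinct contributing hubs, and a shortest $v$–$w$ path in the ego-net in $K$ of each. This gives fans $\Phi_1,\dots,\Phi_r\subseteq K$. Merge the owners of all their edges.

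Each step reduces the number of pieces, and the final $K$ is closed. By Fact 1, every edge that the $(r,L)$-process adds has both endpoints in one final piece.

**Fact 4.** *In Rule 2, the merged piece has excess at least the sum of the excesses of the owners. The same holds for the union of the owners of a fan formed by the hub of some $\Phi_i$ and an initial segment of its path.*

*Proof.* Call the *gain* of a set of pieces the excess of their union $A$ minus the sum of their excesses. Let $y,y'$ be distinct nodes of $A$, and let $t$ be adjacent to both in $K$. We claim that including the owners of $ty$ and $ty'$ does not lower the gain.

If $t\in A$, each newly included owner shares at least two nodes with $A$, and (1) applies. If $t\notin A$, neither owner has been included yet. If they coincide, that piece shares $y$ and $y'$ with $A$. If they differ, the first shares $y$ with $A$ and lowers the gain by at most 1. The second then shares $t$ and $y'$ with the union and raises the gain by at least 1. This proves the claim.

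Now start from the owner of the edge between a hub and $v$, which has gain 0, and apply the claim along the path. For each further fan, apply it first with $t$ the hub and $\{y,y'\}=\{v,w\}$, and then along the path. □

Call a piece *large* if it is not a single edge.

**Lemma 1.** *Every merge produces a piece whose excess is at least $\lceil r/2\rceil-1\ge1$ and is strictly greater than the excess of each piece merged.*

*Proof.* We use induction on the merges. In Rule 1 at least one of the two pieces is large, and (1) gives the claim. In Rule 2, Fact 4 gives the claim if at least two owners are large.

Suppose that exactly one owner $H$ is large, and let $Q$ be the clique on $V(H)$. The merge adds to $H$ the same nodes and edges that the fans add to $Q$. So it raises the excess of $H$ by
$$\xi(Q\cup\Phi_1\cup\dots\cup\Phi_r)-\xi(Q).$$
Number the fans so that $\Phi_1$ has an edge in $Q$. By Fact 3, adding $\Phi_1$ to $Q$ does not lower the excess.

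Since $vw\notin K$, we may assume that $w\notin V(H)$. Then $w$ has degree 2 in $Q\cup\Phi_1$ and degree at least $r$ in the full union. Each fan has two edges at $w$, so at least $\lceil r/2\rceil-1$ of the later fans are not contained in the union that precedes them. Each of these raises the excess, by Fact 3.

If no owner is large, the same count applies, starting from $\xi(\Phi_1)=0$. □

Put $T=400^4$. A subgraph of $G$ is a *configuration* if it is a union of at most $T$ fans of length at most $L$.

**Lemma 2.** *If no configuration has excess 4 or more, then every piece is a configuration.*

*Proof.* We show by induction that each piece has excess $x\le3$ and is a union of at most $400^x$ fans of length at most $L$. This holds for single edges.

Consider a fan of Rule 2, or an initial segment of one, that has at most five large owners. Its path is induced in $K$, so each large owner contains at most two path nodes. Mark these nodes, of which there are at most 10. The unmarked path nodes form at most 11 runs. Each run spans, with the hub, a fan all of whose edges are pieces. At most 30 further edges meet a marked node. Hence the single-edge owners form a union of at most 41 fans.

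No $\Phi_i$ has four or more large owners. Otherwise, take its shortest initial segment that has at least four. This segment has at most five, since each path node brings at most two edges. The union of its owners consists of at most $5\cdot400^3+41\le T$ fans and has excess at least 4 by Fact 4, contrary to the hypothesis.

Now let $x\le3$ be the largest excess among the pieces in a merge. Under either rule, the new piece is a union of at most
$$27\cdot400^x+9\cdot41\le400^{x+1}\le T$$
fans. It is thus a configuration, so its excess is at most 3. By Lemma 1 its excess is at least $x+1$, which completes the induction. □

### 4.3 Counting configurations

Let $G$ be drawn from a block model, and put
$$D=11T+2,\qquad \Lambda=\sum_{k=0}^{L}(k+1)^{2D+2}\rho^k .$$

**Fact 5.** *A configuration of excess at least 4 exists with probability $O(\Lambda^Dn^{-1/2})$. For $1\le x\le3$, the sum of $|V(H)|^2$ over the configurations $H$ of excess $x$ has expectation $O(\Lambda^Dn^{(3-x)/2})$.*

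*Proof.* We build a configuration from the empty graph using three operations:

- **V:** add an isolated node.
- **E:** add a new edge between existing nodes.
- **C:** choose distinct existing nodes $u,y_0$ and add new nodes $y_1,\dots,y_k$, with $k\le L$, joining each $y_i$ to $u$ and $y_{i-1}$.

Take the fans in turn. Add the hub and the first path node if they are missing, and then follow the path. Add each maximal run of new nodes by C, and every other missing edge by E. A run that does not end its path is followed by an E. So at all times
$$\#\mathrm V\le2T,\qquad \#\mathrm C\le T+\#\mathrm E,\qquad 3-\xi=2\,\#\mathrm V-\#\mathrm E .$$
A configuration of excess at most 3 is therefore built in at most $D$ operations. For one of excess at least 4, stop when the excess first reaches 4. Then $\#\mathrm E\le4T+1$, so this also takes at most $D$ operations.

We now bound the expected number of such sequences whose result lies in $G$. Fix the order of the operation types, for which there are $O(1)$ choices, and the lengths $k_1,k_2,\dots$ of the C operations. The number of nodes is at most $m=D\prod_i(k_i+1)$. Summing edge probabilities over the available choices, a V contributes a factor of at most $n$, and an E contributes $O(m^2n^{-1/2})$.

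For a C of length $k$, fix $u$ of type $a$ and $y_0$ of type $i$. The sum over $y_1,\dots,y_k$ is at most the $i$th entry of $M_a^k\mathbf 1$. The entries of $M_a$ lie between positive constants, so the entries of its Perron vector have bounded ratios. This sum is therefore $O(\rho^k)$, and the operation contributes $O(m^2\rho^k)$.

Multiply these factors, include another $m^2$ for the weight $|V(H)|^2$, and sum over the lengths. For final excess $x$ the result is
$$O\big(\Lambda^Dn^{\#\mathrm V-\#\mathrm E/2}\big)=O\big(\Lambda^Dn^{(3-x)/2}\big).$$
The case $x=4$ gives the first assertion. □

**Lemma 3.** *Suppose that $\Lambda^D=o(\sqrt n)$. Then w.h.p. the $(r,L)$-process adds at most $\Lambda^Dn^{2-\lceil r/2\rceil/2}\sqrt{\ln n}$ edges if $3\le r\le8$, and no edges if $r\ge9$.*

*Proof.* We may assume $r\le9$. By Fact 5, w.h.p. no configuration has excess 4 or more. By Lemmas 1 and 2, each added edge then joins two nodes of a configuration with excess between $\lceil r/2\rceil-1$ and 3. For $r=9$ this range is empty. Otherwise apply Fact 5 and Markov's inequality. □

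If $\lim\rho<1$, then $\Lambda=O(1)$ even for $L=\infty$. If $L=o(\log n)$, then $\Lambda=n^{o(1)}$ in every block model. Lemma 3 therefore gives two theorems.

**Theorem 1.** *Fix $r\ge3$ and a block model with $\lim\rho<1$. W.h.p. the process adds at most $n^{2-\lceil r/2\rceil/2}\ln n$ edges in total.*

**Theorem 2.** *Fix $r\ge3$ and any block model, and let $L=o(\log n)$. W.h.p. the $(r,L)$-process adds at most $n^{1+o(1)}$ edges in total.*

## 5. ABOVE THE THRESHOLD

We use Janson's inequality [9, Theorem 2.14]. Let $S$ count the members of a fixed family of edge sets that are present in $G$, and let $\mu=\mathbb E S$. Let $\bar\Delta$ be the sum, over ordered pairs of intersecting members (equal ones included), of the probability that both are present. Then $\Pr(S\le\mu/2)\le e^{-\mu^2/(8\bar\Delta)}$.

**Lemma 4.** *Let $\theta=\theta(n)\in(0,1]$ and $r=r(n)\ge3$ satisfy*
$$\theta^{9r}(r\ln^2n)^{-2r}\ge n^{-1/3}. \tag{2}$$
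*Partition the nodes of a block model in advance into $X,U,Y$, with $|U|,|Y|\ge\theta n$. Suppose that for each $u\in U$, with probability $1-o(1)$ uniformly in $u$, the graph $G[N(u)\cap X]$ has a component of at least $\theta\sqrt n$ nodes. Then w.h.p. two rounds make $G$ complete.*

*Proof.* Condition (2) implies $\theta\ge n^{-1/81}$ and $r\le\ln n$. Let $\mathcal E$ be the event that the properties in Fact 2 hold and at least three quarters of the nodes of $U$ have such a component. By Markov's inequality, $\mathcal E$ holds w.h.p.

Fix two nodes $v,w$. We show that, with probability $1-o(n^{-2})$, either $\mathcal E$ fails or $v$ and $w$ have at least $n^{2/3}/4$ common neighbors after one round. We expose edges in three stages. We never condition on $\mathcal E$, but stop if the exposed edges rule it out.

*Stage 1.* Expose the graph $G_0$ induced on $(X\cup U)\setminus\{v,w\}$. Under $\mathcal E$, all degrees are $O(\sqrt n)$, so deleting $v$ and $w$ affects only $O(\sqrt n)$ ego-nets. We may therefore assume that $G_0$ has maximum degree $O(\sqrt n)$, and that at least $\theta n/2$ nodes $u\in U$ have in $G_0$ a connected set $C_u\subseteq N(u)\cap X$ of exactly $\lceil\theta\sqrt n\rceil$ nodes. Fix these sets.

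*Stage 2.* Expose the edges from $v$ and $w$ to $G_0$. Count the pairs $(u,x)$ with $x\in C_u$ such that both $u$ and $x$ are adjacent to $v$. The mean is $\mu=\Omega(\theta^2\sqrt n)$. Each pair shares a node with $O(\sqrt n)$ others, and each of those requires one more edge, so $\bar\Delta=O(\mu)$. Hence at least $\mu/2$ pairs are present with probability $1-o(n^{-2})$.

Under $\mathcal E$, each $u$ occurs in at most $\ln n$ present pairs. So we may assume that the set
$$U_v=\{u\in N(v): C_u\text{ is defined and meets }N(v)\}$$
has size $\Omega(\theta^2\sqrt n/\ln n)$, and likewise for $U_w$.

*Stage 3.* For $z\in Y\setminus\{v,w\}$, expose the edges from $z$ to $G_0$, beginning with those to $X$. Each $C_u$ meets $N(z)$ with probability at least $b\theta$, for a constant $b>0$. The fraction of $u\in U_v$ for which this happens lies in $[0,1]$, so it is at least $b\theta/2$ with probability at least $b\theta/2$.

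In that case fix $h=\Theta(\theta^3\sqrt n/\ln n)$ such nodes $u$. Let $p_0$ be the smallest edge probability. Since $h\ge r$ and $hp_0=o(1)$, the node $z$ is adjacent to at least $r$ of them with probability at least
$$\binom hr p_0^r(1-p_0)^h\ge\tfrac12(hp_0/r)^r.$$
Each of these $r$ nodes $u$ is a common neighbor of $v$ and $z$, and $C_u$ connects $v$ to $z$ in $Z_u$. Thus, for large $n$, with probability at least $\theta^{4r}(r\ln^2n)^{-r}$ the exposed edges force $vz$ to be an edge after one round.

The same holds for $wz$. Both events are increasing in the edges at $z$, so by Harris's inequality they occur together with probability at least $\theta^{8r}(r\ln^2n)^{-2r}$. Different nodes $z$ are independent. By (2), at least $n^{2/3}/2$ of them succeed in expectation, and the Chernoff bound proves the claim.

By a union bound, w.h.p. every pair $v,w$ has at least $n^{2/3}/4$ common neighbors after one round. By Fact 2 we can greedily choose $r$ disjoint edges among these neighbors. For each such edge $uu'$, the path $vu'w$ lies in $Z_u$. So every remaining non-edge is added in the second round. □

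**Theorem 3.** *Fix a block model with $\lim\rho>1$, and let $3\le r\le\ln n/(20\ln\ln n)$. W.h.p. two rounds make the graph complete.*

*Proof.* Choose a type $a$ for which the limit of $M_a$ has spectral radius above 1. For a small constant $\theta$, let $U$ and $Y$ be disjoint sets of $\lceil\theta n\rceil$ nodes of type $a$. Let $X$ consist of all other nodes, $\pi'_jn$ of them of type $j$.

For $u\in U$, w.h.p. $N(u)\cap X$ has $(\kappa_{aj}\pi'_j+o(1))\sqrt n$ nodes of type $j$. It spans a random graph whose matrix of mean degrees is asymptotic to $(\kappa_{ij}\kappa_{aj}\pi'_j)_{i,j}$. For small $\theta$, the limit of this matrix still has spectral radius above 1. A random graph with finitely many types and this property has w.h.p. a component containing a positive constant fraction of its nodes [6, Theorem 3.1].

Decreasing $\theta$ only enlarges $X$, so we may assume that this component has at least $\theta\sqrt n$ nodes. Finally, (2) holds because $\theta^{9r}=n^{-o(1)}$ and $(r\ln^2n)^{2r}\le(\ln n)^{6r}\le n^{0.3}$. Lemma 4 applies. □

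## 6. THE EFFECT OF THE CUTOFF

In this section $G=G(n,p)$ and $r$ is fixed.

### 6.1 Small cutoffs and common friends

**Fact 6.** *For $r=1$ and $r=2$, the process ends in the $K_4$-bootstrap closure of $G$. By [3, 10], it therefore has the sharp threshold $(3n\ln n)^{-1/2}$.*

*Proof.* The missing edge of an induced $K_4$ minus an edge has score at least 2. Conversely, suppose that $u$ contributes to $W(v,w)$. Then $u$ and the first three nodes of a shortest $v$–$w$ path in $Z_u$ induce a $K_4$ minus an edge. So the three processes have the same closed graphs, and Fact 1 applies. □

**Fact 7.** *Suppose that each round adds all pairs with at least $r$ common neighbors. If $p=n^{-1/2-1/(5r)}$, then w.h.p. two rounds make $G$ complete.*

*Proof.* Fix $v,w$, and split the other nodes into halves $U$ and $Y$. With probability $1-o(n^{-2})$, both $N(v)\cap U$ and $N(w)\cap U$ have at least $np/4$ nodes. By Harris's inequality, each $z\in Y$ then has $r$ neighbors in each of these sets with probability $\Omega((np^2)^{2r})=\Omega(n^{-4/5})$, independently of the other nodes of $Y$. So with probability $1-o(n^{-2})$ the pair has $\Omega(n^{1/5})$ common neighbors after one round. □

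### 6.2 The second-order term

**Theorem 4.** *There is an absolute constant $\gamma>0$ such that, for each fixed $r\ge3$, the following hold w.h.p.*

*(a) If $np^2=1-n^{-\gamma}$, the process adds at most $n^{5/4+o(1)}$ edges.*

*(b) If $np^2\ge1+n^{-1/(30r)}$, two rounds make $G$ complete.*

*(c) If $r\ge100$ and $np^2=1+n^{-3/r}$, the process adds no edges.*

Let $p_c$ be the value of $p$ at which the final graph is complete with probability $1/2$. By Fact 1, the theorem gives $n^{-3/r}\le np_c^2-1\le n^{-1/(30r)}$ for $r\ge100$ and large $n$.

*Proof.* (a) Here $\Lambda=O(n^{\gamma(2D+3)})$. Take $\gamma=1/(4D(2D+3))$, so that $\Lambda^D=O(n^{1/4})$, and apply Lemma 3.

(b) By monotonicity we may assume that $np^2=1+\varepsilon$ with $\varepsilon=n^{-1/(30r)}$. Take $\theta=\varepsilon/10$, which satisfies (2), and $|U|=|Y|=\lceil\theta n\rceil$. For $u\in U$, w.h.p. $m=|N(u)\cap X|$ satisfies $m\sim\sqrt n$ and $mp\ge1+\varepsilon/2$.

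If $\eta\to0$ and $\eta^3m\to\infty$, then $G(m,(1+\eta)/m)$ has w.h.p. a component of $(2+o(1))\eta m$ nodes [13]. With $\eta=\varepsilon/2$, this verifies the hypothesis of Lemma 4.

(c) Put $\varepsilon=n^{-3/r}$. Fix distinct nodes $v,w$ and hubs $u_1,\dots,u_r$, and condition on all hubs being adjacent to $v$ and $w$. The expected number of such tuples is $O(n^2)$. It therefore suffices to bound by $o(n^{-2})$ the conditional probability that the properties in Fact 2 hold, $vw$ is a non-edge, and all $r$ hubs contribute to its score.

Expose all edges at the hubs. Let $J$ be the set of non-hubs adjacent to at least two hubs, so that $v,w\in J$. Let $P_i$ be the set of non-hubs whose only adjacent hub is $u_i$. By Fact 2 we may assume that $|J|=O(\ln n)$ and $|P_i|\,p\le1+2\varepsilon$.

Call a hub *exceptional* if it is adjacent to another hub or to a node of $J\cap N(v)$. Except with probability $n^{-5/2+o(1)}$, the hubs span at most four edges and $|J\cap N(v)|\le4$. Each $z\in J\cap N(v)$ is adjacent to at most six hubs, because these are common neighbors of $v$, $w$ and $z$. So at most $8+24=32$ hubs are exceptional.

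Suppose that $u_i$ contributes and is not exceptional. A $v$–$w$ path in $Z_{u_i}$ then avoids the hubs, leaves $v$ into $P_i$, and later returns to $J$. Hence the following event $E_i$ occurs: $v$ and some other node of $J$ have neighbors in the same component of $G[P_i]$. These events depend on disjoint sets of unexposed edges, so they are independent.

The size of the component of a node in $G[P_i]$ is dominated by that of a binomial branching process of mean at most $1+2\varepsilon$. Such a process survives with probability $O(\varepsilon)$. Conditioned on extinction, it is dominated by a critical binomial process, which reaches size $\ell$ with probability $O(\ell^{-1/2})$. Taking $\ell=\varepsilon^{-2}$, the expected component size is at most $\varepsilon^{-2}+O(\varepsilon|P_i|)=O(\varepsilon\sqrt n)$. Thus
$$\Pr(E_i)\le|J|\,p^2\,|P_i|\cdot O(\varepsilon\sqrt n)=O(\varepsilon\ln n).$$
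The probability that at least $r-32$ of these events occur is at most $n^{-3(r-32)/r+o(1)}$, which is $o(n^{-2})$ for $r\ge100$. □

**Limitations of the model.** Our results are asymptotic, and they assume that all edge probabilities have the same order. Some such assumption is needed. Adding one node adjacent to everybody gives every other ego-net diameter at most 2, so all the original common friends contribute to the score. By Fact 7, the graph then becomes complete at a polynomially smaller density. We make no claim about directed graphs or heavy-tailed degrees.

## 7. CONCLUSIONS AND FUTURE WORKS

In the block models studied here, away from $\rho=1$, repeated ego-net suggestion with a fixed cutoff $r\ge3$ runs away exactly when the ego-nets of some block have giant components. A higher fixed cutoff does not move this threshold to first order. Limiting the clusters to diameter $o(\log n)$ prevents the runaway throughout these models.

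The exact second-order term remains open. At $np^2=1+\varepsilon$, a pair should reach score $r$ with probability of order $\varepsilon^{2r}$, and the new edges should enlarge the giant components once this exceeds $\varepsilon p$. This heuristic, which we have not proved, suggests that $np_c^2-1=n^{-1/(4r-2)+o(1)}$. It would also be useful to find the threshold under power-law degrees, where a few ego-nets become supercritical long before the rest.
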